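# The Sample Complexity of Joint Certificates for Selective Risk Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A joint certificate for a selective predictor states that its risk on answered inputs is at most $\alpha$, that it answers with probability at least $\pi_{\min}$, and that its utility is nearly the best available. We determine how much calibration data this requires for every class of policies. For any sufficiently small relative slack $\varepsilon$ and failure probability $\delta$, the answer is
$$\Theta\!\left(\frac{d_{\pi_{\min}}+\log(1/\delta)}{\alpha\,\pi_{\min}\,\varepsilon^{2}}\right),$$
with absolute constants and no logarithmic gap. Here $d_{\pi_{\min}}$ is a combinatorial dimension of the class at the acceptance floor. The lower bound holds against all certifiers, including those that return randomised policies outside the class. As a special case, it settles the minimax question left open by Yu and Liu for finite grids. The upper bound is attained by selecting a policy and then adding carefully placed abstentions. Selection alone, with any multiplicity correction, can need more data by a factor of order $\log(1/\alpha)$.

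## 1 Introduction

A selective predictor may decline to answer. Before deploying a policy $f$, an operator needs to know its loss on the inputs it answers, how often it answers, and the value it collects:
$$R(f)=\frac{\mathbb E\,L_{f(X)}}{p(f)},\qquad p(f)=\mathbb P\{f(X)\neq\bot\},\qquad U(f)=\mathbb E\,v_{f(X)}.$$
Here $\bot$ denotes abstention. The policy is chosen from a class $\mathcal F$ using labelled data, and those data must also support the guarantee.

Yu and Liu [1] certify all three quantities when $\mathcal F$ is a grid of $m$ policies. Their variance-adaptive risk margin falls to $\varepsilon\alpha$ after order $\log(m/\delta)/(\alpha\pi_{\min}\varepsilon^2)$ observations. Their lower bound concerns one Hoeffding construction, and they leave a minimax lower bound open. Behind that problem is the question an operator faces: for the class actually in use, how much data does the best possible certifier need?

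We answer this question. The **selective dimension** $d_r(\mathcal F)$ is the largest $k$ such that, on some set of at most $k/r$ inputs, $\mathcal F$ has at least $2^k$ distinct restrictions that each answer at most $k$ of the inputs. The sample complexity is governed by this dimension at $r=\pi_{\min}$.

Both directions face an obstacle. The losses of a good policy can have total mass as small as $\alpha\pi_{\min}$, so uniform convergence pays for the complexity of the class at that finer scale. For the lower bound, a certifier may combine or truncate policies, so hiding the best member of $\mathcal F$ is not enough.

**Contributions.**

1. **Sample complexity (Theorem 1).** Upper and lower bounds that match for each class, simultaneously in $\alpha$, $\pi_{\min}$, $\varepsilon$ and $\delta$.
2. **An optimal certifier (Algorithm 1).** It withholds answers at a higher rate where losses are harder to estimate. The loss this removes offsets the estimation error.
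3. **A lower-bound construction (Lemma 7).** Any witness for the dimension can be reweighted into a hard instance. Corollary 9 resolves the question of [1].
4. **Separations (Proposition 10, Section 5).** Returning a member of $\mathcal F$ can cost a factor $\log(1/\alpha)$. Requiring all of several confidence scores to pass costs a factor $\log(1/\pi_{\min})$ more than requiring any one to pass.

**Organisation.** Section 2 reviews earlier work, Section 3 gives the model and algorithm, and Section 4 contains the proofs. Section 5 evaluates the dimension on standard classes. Sections 6 and 7 discuss scope and conclude.

## 2 Related Work

| Work | Policy classes | Guarantee | Lower bound |
|---|---|---|---|
| Yu–Liu [1] | finite grids | joint certificate, cost $\log m$ | one construction |
| Aldirawi et al. [5] | finite grids | non-selective expected risk | one selection rule |
| Cieślak–Czyżewski [6] | VC menus | refuting feasibility | interval menus, up to logarithms |
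| Relative deviations [9], applied here | regions of VC dimension $V$ | cost $V\log\frac1{\alpha\pi_{\min}}$ | for estimation, worst-case class |
| **Theorem 1** | arbitrary | joint certificate, cost $d_{\pi_{\min}}$ | all certifiers, each class |

### 2.1 Selective classification and risk control

El-Yaniv and Wiener [2] developed the risk–coverage framework. Geifman and El-Yaniv [3] certify a confidence threshold, and Learn then Test [4] certifies members of a finite family by multiple testing. Qiao et al. [7] bound the cost of safe online selection from a finite library up to logarithms. Jiang [8] characterises minimax risk class by class when errors are penalised relative to abstention, which is a different objective from a certified ratio constraint.

### 2.2 Optimal improper learning

Simon [10] and Hanneke [11] showed how combining classifiers removes logarithms from PAC bounds. Hanneke, Larsen and Zhivotovskiy [12] proved that proper agnostic learners are suboptimal at small error, and Proposition 10 is an analogue of that result. Mathiasen, Qian and Zhivotovskiy [13] obtained the optimal agnostic rate. Abstaining where plausible predictors disagree appears in [2, 14]. We borrow the word *container* from [15].

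### 2.3 Combinatorial primitives

Counting small restrictions is the subject of shallow-cell complexity [16, 17] and shallow packing lemmas [18, 19]. Related localised quantities control $\epsilon$-nets [20] and learning under bounded noise [21]. Our $d_1$ is the exponential dimension of Brukhim et al. [22]. Lemmas 2–4 adapt known techniques: shifting [22, 23], random restriction [16, 24], and localised chaining [25].

**Positioning.** The new steps are the multiscale thinning in Lemmas 5–6 and the reweighting in Lemma 7. To our knowledge, no earlier work determines the sample complexity of selective certification for a general class.

## 3 Problem, Setup, and Algorithm

### 3.1 Problem and notation

Let $\Lambda$ be a countable set of actions. An observation is $(X,L,v)$, where $L,v\in[0,1]^\Lambda$ list the loss and value of each action. Put $L_\bot=v_\bot=0$. The distribution $P$ is arbitrary, and no monotonicity is assumed.

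A *policy* is a measurable map $f:\mathcal X\to\Lambda\cup\{\bot\}$. A randomised policy may also use independent coins. Write
$$\nu(f)=\mathbb E\,L_{f(X)},\qquad \operatorname{dist}(f,g)=\mathbb P\{f(X)\ne g(X)\}.$$
The policy $f\wedge g$ plays the common action where $f=g$ and abstains elsewhere.

The grid of [1] consists of policies that play $\lambda$ when a score exceeds $\tau$. Its deployment utility, which includes an abstention cost, is an increasing affine function of $U$ after $v$ is shifted and rescaled.

We abbreviate $\pi=\pi_{\min}$. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 3.2 The certificate

A *certifier* receives $n$ i.i.d. observations and returns either a possibly randomised policy $\phi$ or INFEASIBLE.

- It is **valid** if, for every $P$, the probability of returning a $\phi$ with $p(\phi)<\pi$ or $R(\phi)>\alpha$ is at most $\delta$.
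- A **comparator** is an $f^*\in\mathcal F$ with $R(f^*)\le(1-\varepsilon)\alpha$ and $p(f^*)\ge(1+\varepsilon)\pi$.
- The certifier is **$\varepsilon$-efficient** if, for every $P$ and every comparator $f^*$, with probability at least $1-\delta$ it returns a $\phi$ with
$$U(\phi)\ge U(f^*)-\varepsilon\,p(f^*).$$

Let $n^*$ be the least $n$ for which a valid, $\varepsilon$-efficient certifier exists.

### 3.3 The selective dimension

A *trace* on a finite set $A\subseteq\mathcal X$ is the restriction to $A$ of a member of $\mathcal F$. Its *size* is the number of inputs it answers. Let $\mathsf T(k,M)$ be the supremum, over $|A|\le M$, of the number of traces on $A$ of size at most $k$. For $r\in(0,1]$,
$$d_r(\mathcal F)=\sup\{k\in\mathbb Z_{\ge0}:\ \mathsf T(k,k/r)\ge2^k\}.$$
This is non-increasing in $r$.

### 3.4 Assumptions

**Assumption 1 (Fixed class).** $\mathcal F$ is fixed independently of the calibration data. For measurability, $\mathcal F$ is countable and points of $\mathcal X$ are measurable.

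**Assumption 2 (Non-degeneracy).** Some policy in $\mathcal F$ answers some input, and there is an input $x_\varnothing$ on which all policies in $\mathcal F$ abstain.

Assumption 2 is used only for lower bounds. For threshold rules, $x_\varnothing$ is an input whose scores lie below every threshold.

### 3.5 Algorithm

Put $\kappa=\varepsilon/400$, and let $J$ be the least integer with $4^{-J}\le\kappa\sqrt\alpha$. Split the data into disjoint blocks $S_{\rm geo},S_{\rm loss},S_{\rm test}$ of size $\lfloor n/4\rfloor$ each, and $S_0,\dots,S_{J-1}$ with $|S_j|=\lfloor2^{-j-3}n\rfloor$. If a block is empty, return INFEASIBLE.

The empirical quantities $\hat p,\hat U,\widehat{\operatorname{dist}}$ use $S_{\rm geo}$. The empirical losses $\hat\nu$ and $\hat\nu_j$ use $S_{\rm loss}$ and $S_j$ respectively.

**Algorithm 1 (Thinning certifier).**

1. **Cells.** For $q=2^i\pi$, $i\ge1$, form the stratum $\mathcal F_q=\{f\in\mathcal F:q/2\le\hat p(f)<q\}$. For $j=0,\dots,J$, choose a maximal subset of $\mathcal F_q$ with pairwise $\widehat{\operatorname{dist}}>4^{-j}q$. Assigning each policy to a nearest chosen member partitions $\mathcal F_q$ into *level-$j$ cells*.

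2. **Containers.** Give each level-$J$ cell one of its members as its *container*. Then treat $j=J-1,\dots,0$ in turn. In each level-$j$ cell, look for a member $g$ whose level-$(j+1)$ cell has a container $b$ satisfying
$$\hat\nu_j(g\wedge b)\le4\cdot16^j\alpha q.$$
If there is one, make $g\wedge b$ the container of the level-$j$ cell. Call $f$ *live* if all its cells have containers, and denote these by $b_0,\dots,b_J$.

3. **Selection.** Among live $f$ with $\hat p(f)\ge(1+\varepsilon/2)\pi$ and $\hat\nu(f)\le(1-\varepsilon/2)\alpha\hat p(f)$, maximise the score $\hat U(f)-\frac\varepsilon2\hat p(f)$. If there is no such $f$, return INFEASIBLE.

4. **Thinning.** When $f(x)\neq\bot$, let $j(x)$ be the least $j$ with $b_j(x)=f(x)$. The policy $f^\flat$ plays $f(x)$ with probability $(1-\kappa2^{j(x)})_+$. In all other cases, including when no such $j$ exists, it abstains.

5. **Test.** Run $f^\flat$ on $S_{\rm test}$, replacing each incurred loss by a Bernoulli variable with that mean. Suppose it gives $s$ answers and incurs $z$ unit losses. Return $f^\flat$ if
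$$\mathbb P\{\mathrm{Bin}(|S_{\rm test}|,\pi)\ge s\}\le\delta\quad\text{and}\quad\mathbb P\{\mathrm{Bin}(s,\alpha)\le z\}\le\delta.$$
Otherwise return INFEASIBLE.

**Complexity.** Choices are made in a fixed order. The algorithm does not need to know $d_\pi$. For $m$ policies its running time is polynomial in $m$ and $n$.

## 4 Sample Complexity and Separation from Selection

### 4.1 Main result

**Theorem 1.** There are absolute constants $c,C,\varepsilon_0>0$ with the following property. Suppose Assumption 1 holds, $\alpha,\pi,\varepsilon\in(0,1)$ and $\delta\in(0,1/4]$.

(a) If $d_\pi(\mathcal F)<\infty$, Algorithm 1 is valid for every $n$. It is $\varepsilon$-efficient whenever
$$n\ge C\,\frac{d_\pi(\mathcal F)+\log(1/\delta)}{\alpha\pi\varepsilon^2}.\tag{1}$$

(b) If Assumption 2 also holds, $\alpha,\pi\le1/2$ and $\varepsilon\le\varepsilon_0$, then
$$n^*\ge c\,\frac{d_\pi(\mathcal F)+\log(1/\delta)}{\alpha\pi\varepsilon^2}.$$
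This holds even when losses are binary, utility equals acceptance, and the certifier knows the law of $X$. In particular, $n^*=\infty$ if $d_\pi=\infty$.

### 4.2 Counting and packing lemmas

In this subsection, fix $r\in(0,1]$ and suppose $D=d_r+1$ is finite.

**Lemma 2 (Counting).** For real $k\ge D$, we have $\log\mathsf T(k,k/r)\le CD\log(ek/D)$.

*Proof.* By definition,
$$\mathsf T(t,t/r)<2^t\quad\text{for every integer }t\ge D.\tag{2}$$
In particular, any set of at most $D$ inputs carries fewer than $2^D$ traces. Hence every finite set carries finitely many.

We first show that any family $G$ of traces on $A$ satisfies
$$\sum_{x\in A}\bigl(|G|-|G_{A\setminus x}|\bigr)\le D|G|,\tag{3}$$
where a subscript denotes restriction.

Encode the values by non-negative integers. To *shift* at $x$, group the vectors that agree off $x$, and replace the $x$-values in each group of $s$ vectors by $0,\dots,s-1$. This preserves $|G|$ and leaves restrictions omitting $x$ unchanged. It cannot enlarge a restriction containing $x$: above each pattern on the other retained coordinates, the new number of $x$-values is the largest size of a group extending that pattern.

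Each shift that changes the family lowers the sum of all entries. Repeated shifting therefore ends in a downward-closed family $G'$. A vector in $G'$ has fewer than $D$ non-zero entries, since otherwise some $D$ coordinates carry $2^D$ patterns. Moreover,
$$|G|-|G_{A\setminus x}|\le|G'|-|G'_{A\setminus x}|=\#\{g\in G':g(x)\ne0\}.$$
Summing over $x$ proves (3).

Now let $G$ consist of the traces of size at most $k$ on a set $A$ of $M\le k/r$ inputs. If $M\le2D$, then (2) gives $|G|<2^{2D}$.

Otherwise put $\rho=D/k$ and $M'=\max\{2D,\lceil\rho M\rceil\}$. Then $M'\le M$, $M'\le2D/r$, and $\min\{k,M\}M'/M\le2D$. Delete uniformly random inputs one at a time until a set $A'$ of size $M'$ remains. Applying (3) at each deletion gives
$$\mathbb E|G_{A'}|\ge|G|\prod_{i=M'+1}^{M}(1-D/i)\ge|G|(M'/M)^{2D}\ge|G|\rho^{2D}.$$

Let $t=\lceil15D\log(e/\rho)\rceil$. A trace of size $s\le\min\{k,M\}$ retains at least $t$ answers with probability at most
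$$\binom st(M'/M)^t\le(2eD/t)^t\le e^{-t}\le\rho^{2D}/2.$$
So some $A'$ carries at least $|G|\rho^{2D}/2$ traces of size below $t$. Since $M'\le t/r$, this number is less than $2^t$ by (2). Taking logarithms finishes the proof. ∎

**Lemma 3 (Regularity and packing).**

(a) For $K\ge1$, we have $d_{r/K}\le CD\log(eK)$.

(b) Let $\mu$ be a probability measure on $\mathcal X$, let $q\ge r$, and let $\eta\in(0,1]$. If $M$ policies in $\mathcal F$ satisfy $\mu(f\ne\bot)\le q$ and pairwise $\mu(f\ne g)>\eta q$, then $\log M\le CD\log(e/\eta)$.

*Proof.* (a) Suppose $k\ge D$ and $\mathsf T(k,Kk/r)\ge2^k$. Lemma 2 applied at $Kk$ gives $k\log2\le CD\log(eKk/D)$. Hence $k/D\le C\log(eK)$.

(b) Assume $M\ge2$, so that $\eta q<1$. Draw $N=\lceil3\log M/(\eta q)\rceil\le5\log M/(\eta q)$ inputs from $\mu$. Some two policies have the same trace with probability at most $\binom M2M^{-3}\le1/4$. By two applications of Markov's inequality, with probability at least $1/2$ at least half of the policies have trace size at most $4Nq$.

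Some sample therefore witnesses $\mathsf T(k,k/r)\ge M/2$ for $k=\max\{D,20\log M/\eta\}$. By Lemma 2, the number $u=(\log M)/D$ satisfies $u\le C\log(e\max\{1,20u/\eta\})$. Hence $u\le C\log(e/\eta)$. ∎

### 4.3 Relative deviation lemma

From here until the end of Section 4.6, let $D=d_\pi+1$.

**Lemma 4.** Let $\hat P$ be the empirical law of $N$ i.i.d. observations. Let $t\ge1$ and $\eta\in(0,1]$. Each of the following conclusions holds with probability at least $1-e^{-t}$.

(a) Suppose $N\ge C(D+t)/(\eta^2\pi)$. Then for all $f,g\in\mathcal F$ and each $\varphi\in\{\mathbf 1\{f\ne\bot\},\ v_{f(X)},\ \mathbf 1\{f\neq g\}\}$,
$$|\hat P\varphi-P\varphi|\le\eta\,(\pi+p(f)+p(g)).$$

(b) Let $b$ be a fixed policy, not necessarily in $\mathcal F$, with $\nu(b)\le\beta$. Suppose $0<\theta\le\beta$ and $N\ge C(D\log(e\beta/\theta)+t)/(\eta^2\theta)$. Then for all $f\in\mathcal F$,
$$|\hat PL_{(f\wedge b)(X)}-\nu(f\wedge b)|\le\eta\,(\nu(f\wedge b)+\theta).$$

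*Proof.* We use two standard facts about a countable class $\Phi$ of $[0,1]$-valued functions [26, Chs. 11–13]. Let $Z=\sup_\Phi|\hat P\varphi-P\varphi|$. Symmetrisation and Dudley's inequality give
$$\mathbb EZ\le\frac C{\sqrt N}\,\mathbb E\int_0^{\sup_\Phi\|\varphi\|_{L^2(\hat P)}}\sqrt{\log\bigl(2\mathcal N(y,\Phi,L^2(\hat P))\bigr)}\,dy,$$
where $\mathcal N$ is the covering number. If all variances are at most $\sigma^2$, Talagrand's inequality gives $Z\le C(\mathbb EZ+\sigma\sqrt{t/N}+t/N)$ with probability at least $1-e^{-t}$.

For (a), put $s_0=\pi$ and $D'=D$. For $s\ge s_0$, let $\Phi_s$ contain the listed functions with $p(f),p(g)\le s$. Put
$$\hat s=\max\Bigl\{s,\ \sup_{p(f)\le s}\hat P(f\ne\bot)\Bigr\}.$$
Apply Lemma 3(b) to the empirical law of $X$, with $q=\hat s$ and relative radius $u\in(0,1]$.

For (b), put $s_0=\theta$ and $D'=D\log(e\beta/\theta)$. Let $\Phi_s$ contain the functions $L_{(f\wedge b)(X)}$ of mean at most $s$. Put
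$$\hat s=\max\Bigl\{s,\ \sup_{\Phi_s}\hat P\varphi,\ \tfrac\theta\beta\,\hat PL_{b(X)}\Bigr\}.$$
Let $\mu$ be the empirical law of $X$ reweighted by $L_{b(X)}$. (If all weights vanish, so do all the functions on the sample.) The squared $L^2(\hat P)$ distance between the functions of $f$ and $g$ is at most $\mu(f\ne g)\,\hat PL_{b(X)}$. Apply Lemma 3(b) to $\mu$, with $q=1$ and radius $u\theta/\beta$.

In both cases we obtain
$$\sup_{\Phi_s}\hat P\varphi^2\le2\hat s,\qquad\log\mathcal N\bigl(\sqrt{2u\hat s},\Phi_s,L^2(\hat P)\bigr)\le CD'\log(e/u).$$
Writing $Z_s$ for the supremum over $\Phi_s$, we also have $\mathbb E\hat s\le2s+\mathbb EZ_s$. Thus $\mathbb EZ_s\le C\sqrt{D'(2s+\mathbb EZ_s)/N}$. Since $Ns\ge D'$, this gives $\mathbb EZ_s\le C\sqrt{D's/N}$.

Variances in $\Phi_s$ are at most $2s$. Apply Talagrand's inequality at $s=2^is_0$ with exponent $t+i+1$, for each $i\ge0$. Outside an event of probability $e^{-t}$, we get $Z_s\le\eta s/2$ at all these scales. For each function, use the smallest scale at which it was included. ∎

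### 4.4 Delta ledger

Assume (1), fix a comparator $f^*$, and put $\Delta=D+\log(1/\delta)$. By Lemma 3(b), each stratum has at most $e^{CD(j+1)}$ cells at level $j$.

Given containers $b_0,\dots,b_j$ at levels $0,\dots,j$ of one stratum, define the *layer* $a_j$. It plays $b_j(x)$ when this differs from each of $b_0(x),\dots,b_{j-1}(x)$, and abstains otherwise. A stratum has at most $e^{CD(j+1)^2}$ layers of level $j$.

We use the following events, for all strata $q=2^i\pi$ and all levels.

| Event | Content | Sufficient block size |
|---|---|---|
| $E_0$ | Lemma 4(a) on $S_{\rm geo}$, with $\eta=4^{-J}/5$ | $\frac{C\Delta}{\kappa^2\alpha\pi}$ |
| $E_1$ | Lemma 4(b) on $S_j$, with $\eta=\frac12$ and $\theta=16^j\alpha q$, for each level-$(j+1)$ container with $\nu\le144\,\theta$ | $\frac{C(\Delta(j+1)+i)}{16^j2^i\alpha\pi}$ |
| $E_2$ | Lemma 4(b) on $S_{\rm loss}$, with $\eta=\kappa2^j<1$ and $\theta=3^{-j}\alpha q$, for each level-$j$ layer with $\nu\le9\cdot16^j\alpha q$ | $\frac{C(\Delta(j+1)^2+i)}{(4/3)^j2^i\kappa^2\alpha\pi}$ |
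| $E_3$ | $\hat\nu(f^*)\le\nu(f^*)+\kappa\alpha p(f^*)$, by Bernstein's inequality | $\frac{C\Delta}{\kappa^2\alpha\pi}$ |

The level-$(j+1)$ containers are independent of $S_j$, and all layers are independent of $S_{\rm loss}$. Lemma 4(b) therefore applies conditionally on them.

For each of $E_1$ and $E_2$, give the pair $(i,j)$ failure probability $\delta2^{-i-j-4}$, shared equally among its containers or layers. The listed block sizes include this cost. Since $16^J\le16/(\kappa^2\alpha)$, condition (1) ensures $|S_j|\ge2^{-j-4}n$. It therefore supplies every listed size, and each of the four events fails with probability at most $\delta/8$.

On $E_0$, a policy $f\in\mathcal F_q$ satisfies $p(f)\le q+\frac18(\pi+2p(f))$, so $p(f)\le2q$. Consequently, within $\mathcal F_q$,
$$|\hat p-p|,\quad|\hat U-U|,\quad|\widehat{\operatorname{dist}}-\operatorname{dist}|\ \le\ 4^{-J}q\ \le\ \kappa q.\tag{4}$$
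Each level-$j$ cell thus has true diameter at most $3\cdot4^{-j}q$.

### 4.5 Container and thinning lemmas

Write $\operatorname{miss}(f,b)=\mathbb P\{f(X)\ne\bot,\ b(X)\ne f(X)\}$.

**Lemma 5 (Containers).** On $E_0\cap E_1$, the following hold in every stratum $\mathcal F_q$.

1. Each level-$j$ container $b$ has $\nu(b)\le9\cdot16^j\alpha q$.
2. Each $f$ in the cell of $b$ has $\operatorname{miss}(f,b)\le4^{1-j}q$.
3. Each $f\in\mathcal F_q$ with $R(f)\le\alpha$ is live.

*Proof.* We use downward induction on $j$. At level $J$, every cell has a container. The first claim follows from $\nu(b)\le2q$ and $16^J\alpha\ge1$. The second follows from the diameter bound.

Let $j<J$ and $\theta=16^j\alpha q$. By induction, $E_1$ applies to every level-$(j+1)$ container $b$. A chosen container $g\wedge b$ therefore satisfies
$$\nu(g\wedge b)\le2\hat\nu_j(g\wedge b)+\theta\le9\theta.$$
For $f$ in its cell,
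$$\operatorname{miss}(f,g\wedge b)\le\operatorname{dist}(f,g)+\operatorname{miss}(g,b)\le3\cdot4^{-j}q+4^{-j}q.$$

Finally, suppose $R(f)\le\alpha$ and the level-$(j+1)$ cell of $f$ has container $b$. Then $\nu(f\wedge b)\le\nu(f)\le2\alpha q\le2\theta$, so $\hat\nu_j(f\wedge b)\le\frac72\theta$. Thus $f$ itself qualifies in Step 2, and its level-$j$ cell receives a container. ∎

**Lemma 6 (Thinning).** On $E_0\cap E_1\cap E_2$, every live $f\in\mathcal F_q$ satisfies
$$p(f^\flat)\ge p(f)-22\kappa q,\qquad U(f^\flat)\ge U(f)-22\kappa q,\qquad\nu(f^\flat)\le\hat\nu(f)+3\kappa\alpha q.$$

*Proof.* An input with $j(x)=j\ge1$ is missed by $b_{j-1}$. An answered input with no such index is missed by $b_J$. By Lemma 5,
$$p(f)-p(f^\flat)\le2\kappa q+\sum_{j\ge1}\kappa2^j\,4^{2-j}q+4^{1-J}q\le22\kappa q.$$
Values lie in $[0,1]$, so the same bound holds for utility.

Let $a_0,\dots,a_J$ be the layers built from the containers of $f$. The policy $f\wedge a_j$ answers exactly on $\{x:j(x)=j\}$, and these sets are disjoint. Since $\nu(a_j)\le\nu(b_j)$, the event $E_2$ applies whenever $\kappa2^j<1$. It gives
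$$(1-\kappa2^j)\,\nu(f\wedge a_j)\le\hat\nu(f\wedge a_j)+\kappa(2/3)^j\alpha q.$$
Sum over these $j$. The left sides add up to exactly $\nu(f^\flat)$. The right sides add up to at most $\hat\nu(f)+3\kappa\alpha q$. ∎

The last step explains the algorithm. The loss on layer $j$ is estimated only to relative accuracy $\kappa2^j$, and exactly that fraction of the layer is withheld.

### 4.6 Proof of Theorem 1(a)

*Validity.* Condition on all blocks except $S_{\rm test}$, so that $f^\flat$ is fixed. If $p(f^\flat)<\pi$, the first test passes with probability at most $\delta$. If $R(f^\flat)>\alpha$, then $z\sim\mathrm{Bin}(s,R(f^\flat))$ given $s$, so the second passes with probability at most $\delta$. This is the intersection–union argument [27], and it holds for every $n$.

*Efficiency.* Work on $E_0\cap\dots\cap E_3$. On $E_0$, the errors in $\hat p(f^*)$ and $\hat U(f^*)$ are at most $\kappa p(f^*)$. Hence $\hat p(f^*)\ge(1+\varepsilon/2)\pi$, so $f^*$ lies in a stratum and is live by Lemma 5. By $E_3$,
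$$\hat\nu(f^*)\le(1-\varepsilon+\kappa)\alpha p(f^*)\le(1-\varepsilon/2)\alpha\hat p(f^*).$$
Thus $f^*$ is eligible in Step 3, and its score is at least $U(f^*)-\varepsilon p(f^*)$. A maximiser $f$ exists because $S_{\rm geo}$ carries finitely many traces.

The stratum of $f$ satisfies $q\le2\hat p(f)$. By (4), Lemma 6 and $46\kappa\le\varepsilon/8$,
$$p(f^\flat)\ge(1-\tfrac\varepsilon8)\hat p(f),\qquad U(f^\flat)\ge\hat U(f)-\tfrac\varepsilon8\hat p(f),\qquad\nu(f^\flat)\le(1-\tfrac\varepsilon2+6\kappa)\alpha\hat p(f).$$
It follows that
$$p(f^\flat)\ge(1+\tfrac\varepsilon4)\pi,\qquad R(f^\flat)\le(1-\tfrac\varepsilon4)\alpha,\qquad U(f^\flat)\ge U(f^*)-\varepsilon p(f^*).$$

By (1) and the multiplicative Chernoff bounds, with conditional probability at least $1-\delta/4$ we have $s\ge(1+\varepsilon/8)\pi|S_{\rm test}|$ and $z\le(1-\varepsilon/8)\alpha s$. The same bounds then make both tail probabilities in Step 5 at most $\delta$, so $f^\flat$ is returned. The total failure probability is at most $3\delta/4$. ∎

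### 4.7 Lower bound

A large family of traces need not be well separated, because all its variety may sit on a few inputs that depend on the trace. We therefore weight each answer by the information it carries, and then find one weighting of the inputs that suits many traces.

**Lemma 7 (Reweighting).** Suppose $\mathsf T(k,k/r)\ge2^k$, where $r\le1$ and the integer $k$ exceeds an absolute constant. Then there are a finitely supported law $\mu$ of $X$, a number $a\ge r/1600$, and at least $e^{k/6}$ policies in $\mathcal F$ whose acceptances lie in $[a,400a]$ and whose pairwise distances are at least $a/5$.

*Proof.* Fix a witnessing set $A$ and order its inputs. For large $k$, the pigeonhole principle gives a family $G$ of traces of one common size $j\le k$ with $h:=\log|G|\in[k/2,k]$.

List each $T\in G$ as its input–action pairs $(z_1,\dots,z_j)$, in the order of the inputs. Under the uniform law on $G$, define
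$$s_i(T)=-\log\mathbb P(z_i\mid z_1,\dots,z_{i-1}),\qquad w_i(T)=1+\lfloor s_i(T)/100\rfloor.$$
The chain rule gives $\sum_is_i(T)=h$. Hence
$$k/200\le\sum_iw_i(T)\le j+h/100\le2k.\tag{5}$$

*One weighting suits many traces.* Give each $x\in A$ an independent weight with $\mathbb P\{w(x)=u\}=\frac9{10}10^{1-u}$ for $u=1,2,\dots$. Call $T$ *matched* if its $i$-th answered input has weight $w_i(T)$ for every $i$. This has probability at least
$$(9/10)^k\,10^{-h/100}\ge e^{-0.13k}.$$
Given that $T$ is matched, the total weight $W=\sum_{x\in A}w(x)$ has mean at most $2k+\frac{10}9|A|\le4k/r$. So $W\le8k/r$ with conditional probability at least $1/2$. By averaging, some weighting has $W\le8k/r$ and at least $\frac12e^{0.37k}\ge e^{k/3}$ matched traces. Fix this weighting.

*Few matched traces are close together.* Let $\gamma=10^{-3}$ and fix a matched $T^\circ$. Consider a matched $T$ that differs from $T^\circ$ on inputs of total weight at most $\gamma k$. Record two sets: the pairs of $T^\circ$ absent from $T$, and the set $I$ of positions at which the pair of $T$ is absent from $T^\circ$.

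Each set has at most $\gamma k$ elements, so there are at most $(e/\gamma)^{2\gamma k}$ records. A record determines $z_i$ for all $i\notin I$, since the retained pairs keep their order. Because $T$ is matched,
$$\sum_{i\in I}s_i(T)\le100\sum_{i\in I}w_i(T)\le100\gamma k.$$

Given a record, generate a list from left to right. Copy the prescribed entry at positions outside $I$, and draw from the conditional law at positions in $I$. Stop if the prefix is impossible. Each trace $T$ under consideration with this record is produced with probability at least $e^{-100\gamma k}$, so there are at most $e^{100\gamma k}$ of them.

Thus at most $(e/\gamma)^{2\gamma k}e^{100\gamma k}\le e^{k/6}$ matched traces lie within weight $\gamma k$ of $T^\circ$. Greedy selection yields at least $e^{k/6}$ matched traces with pairwise weighted distance above $k/1000$. Take $\mu=w/W$ and $a=k/(200W)$, and use (5). ∎

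**Lemma 8 (Certification forces identification).** Let $\alpha\le1/2$, $\delta\le1/4$, $\sigma\in(0,1]$ and $\varepsilon\le\sigma/16$. Suppose that, under a law $\mu$ of $X$, the policies $f_1,\dots,f_M\in\mathcal F$ have acceptances in $[(1+\varepsilon)\pi,\bar p]$ and pairwise distances at least $\sigma\bar p$. Then
$$n^*\ge\frac{\sigma^2\log(M/4)}{648\,\alpha\bar p\,\varepsilon^2}.$$

*Proof.* Let $X\sim\mu$, and give every action value $1$. Under $P_i$, the losses given $X$ are independent Bernoulli variables. Action $f_i(X)$, if any, has mean $\alpha_-=(1-\varepsilon)\alpha$. All other actions have mean $\alpha_+=(1+8\varepsilon/\sigma)\alpha\le3/4$. Under $P_0$, all means are $\alpha_+$. Then $f_i$ is a comparator under $P_i$, and
$$\mathrm{KL}(P_i\|P_0)\le\bar p\,\frac{(\alpha_+-\alpha_-)^2}{\alpha_+(1-\alpha_+)}\le\frac{324\,\alpha\bar p\,\varepsilon^2}{\sigma^2}.\tag{6}$$

Under $P_i$, with probability at least $1-2\delta\ge1/2$, a valid and efficient certifier returns $\phi$ with $R(\phi)\le\alpha$ and $p(\phi)\ge(1-\varepsilon)p(f_i)$. Let $u$ be the probability that $\phi$ answers and agrees with $f_i$. Let $w$ be the probability that it answers and disagrees.

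The risk constraint gives $w\le\sigma u/8\le\sigma\bar p/8$. The acceptance bound gives $p(f_i)-u\le\varepsilon\bar p+w$. Therefore
$$\mathbb P\{\phi(X)\ne f_i(X)\}\le w+p(f_i)-u\le\tfrac5{16}\sigma\bar p.$$
By the triangle inequality, at most one index satisfies this bound, so $\phi$ determines $i$. Fano's inequality gives $\frac12\log M\le n\max_i\mathrm{KL}(P_i\|P_0)+\log2$. Now apply (6). ∎

**Proof of Theorem 1(b).** *Confidence term.* Take $f_1\in\mathcal F$ that answers an input $x_1$. Put mass $2\pi$ on $x_1$ and the rest on $x_\varnothing$. Define $P_1$ and $P_0$ as above, with $\sigma=1$.

Under $P_1$, efficiency requires a policy to be returned with probability at least $1-\delta$. Under $P_0$ no policy is feasible, so validity allows this with probability at most $\delta$. Data processing and (6) give
$$648\,n\alpha\pi\varepsilon^2\ge(1-2\delta)\log\frac{1-\delta}\delta\ge\frac14\log\frac1\delta.\tag{7}$$

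*Dimension term.* Let $r=\min\{1,3200\pi\}$. By monotonicity and Lemma 3(a), $d_\pi\le C(d_r+1)$. Inequality (7) covers the case where $d_r$ is below an absolute constant. It therefore suffices to prove $n^*\ge ck/(\alpha\pi\varepsilon^2)$ for each large $k$ with $\mathsf T(k,k/r)\ge2^k$. Apply Lemma 7 and consider two cases.

- If $r=3200\pi$, then $a\ge2\pi$. Multiply $\mu$ by $2\pi/a$ and put the remaining mass on $x_\varnothing$. Acceptances now lie in $[2\pi,800\pi]$, and distances are at least $2\pi/5$.
- Otherwise $\pi>1/3200$ and $a\ge1/1600$. By averaging, some input $x^\circ$ is answered by at least a fraction $a$ of the policies. Keep those policies, divide $\mu$ by $4$, and add mass $3/4$ at $x^\circ$. Acceptances now lie in $[3/4,1]$, and distances are at least $1/32000$.

In both cases Lemma 8 applies with $M\ge e^{k/6}/1600$, $\bar p=3200\pi$ and $\sigma=10^{-8}$. Take $\varepsilon_0=\sigma/16$. ∎

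The question of [1] concerns the worst grid of size $m$. There the conclusion holds under weaker requirements on the certifier.

**Corollary 9 (Finite grids).** Let $\alpha,\pi\le1/2$, $\delta\le1/4$ and $\varepsilon\le1/16$. For every $m$ there is a grid of $m$ policies with the following property. Suppose a valid certifier returns some policy with probability at least $1-\delta$ whenever a grid member has $R\le(1-\varepsilon)\alpha$ and $p\ge2\pi$. Then
$$n\ge c\,\frac{\log(m/\delta)}{\alpha\pi\varepsilon^2}.$$

*Proof.* Let $f_i$ play action $i$ at a single input of mass $2\pi$ and abstain elsewhere. Use the laws of Lemma 8 with $\sigma=1$. Feasibility alone gives $w\le u/8$, so the most frequent answer of $\phi$ identifies $i$. Combine Fano's inequality with (7), whose proof used no utility guarantee. ∎

So a risk margin of order $\sqrt{\alpha\log(m/\delta)/(n\pi)}$ is unavoidable on the worst grid. The variance-adaptive margin of [1] has this order.

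### 4.8 Separation between thinning and selection

**Proposition 10.** Let $\alpha\le1/8$, $\varepsilon\le1/16$ and $\pi=\delta=1/4$. There is a finite class with $n^*\le C/(\alpha\varepsilon^2)$ on which every valid, $\varepsilon$-efficient certifier that returns a member of the class, or a mixture of members, needs
$$n\ge c\,\frac{\log(1/\alpha)}{\alpha\varepsilon^2}.$$

*Proof.* Use one action and put $M=\lfloor1/\alpha\rfloor$. For $1\le i\le M$, let $f_i$ answer exactly on $\{x_0,x_i\}$. Any $4k$ inputs carry at most $4k+1$ traces, so $d_{1/4}\le4$. Theorem 1(a) gives the upper bound.

Put mass $1/2$ on $x_0$, mass $\alpha/2$ on each of $x_1,\dots,x_M$, and the rest on $x_\varnothing$. Losses are Bernoulli, with mean $\alpha/2$ at $x_0$. Under $P_0$, the mean at every other input is $\frac12+\alpha+4\varepsilon$. Under $P_i$, the mean at $x_i$ is lowered to $\frac12+\alpha-2\varepsilon$. Then, under $P_i$,
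$$\nu(f_j)-\alpha p(f_j)=\begin{cases}-\varepsilon\alpha,&j=i,\\ 2\varepsilon\alpha,&j\ne i.\end{cases}$$
So $f_i$ is a comparator, and a feasible mixture gives it weight at least $2/3$. Such a mixture identifies $i$. Since $\mathrm{KL}(P_i\|P_0)\le C\alpha\varepsilon^2$, Fano's inequality finishes the proof. ∎

This applies to the certifier of [1] and to Learn then Test run over $\mathcal F$, whichever confidence bounds and multiple-testing procedure they use.

## 5 Evaluation on Standard Policy Classes

Theorem 1 reduces sample complexity to counting. Below, $\pi\le1/2$, scores may take any non-negative values, and thresholds range over the positive rationals. The last three rows use one fixed predictor.

| Policy class | $d_\pi$ |
|---|---|
| Any $m$ policies | at most $\log_2m$ |
| $K$ actions, all thresholds on one score | $\Theta(\log 2K)$ |
| Acceptance regions of VC dimension $V\ge1$ | between $V$ and $CV\log(e/\pi)$ |
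| Answer if **any** of $G$ scores exceeds its threshold | $\Theta(G)$ |
| Answer if **all** of $G\ge2$ scores exceed their thresholds | $\Theta(G\log(e/\pi))$ |

**Grids and VC classes.** The first row is immediate. In the second, there are at most $Kk+1$ traces of size at most $k$, and a single input carries $K+1$ traces. The third follows from $d_1=V$ and Lemma 3(a).

**Any score.** Process the scores in order and record how many new inputs each accepts. These counts determine the trace, so $\mathsf T(k,M)\le\binom{k+G}G$ for every $M$. This gives $d_\pi\le CG$. The $G$ unit vectors are shattered, so $d_\pi\ge G$.

**All scores.** The VC dimension is $G$, which gives the upper bound. For the lower bound, form $t=\lfloor G/2\rfloor$ disjoint pairs of scores and put $s=\lfloor1/\pi\rfloor$. For each pair, create $s$ inputs with scores $(u,s+1-u)$ in that pair, $1\le u\le s$, and with score $s+1$ elsewhere. Thresholds can select any one input from each group. This gives $s^t$ traces of size $t$ on $ts$ inputs, so $d_\pi\ge\lfloor t\log_2s\rfloor$.

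The last two classes have the same VC dimension and the same number of parameters. Yet, at fixed $\delta$, their sample complexities differ by an unbounded factor as $\pi\to0$.

## 6 Discussion

**Dependence on the floor.** Lemma 3(a) gives $d_1\le d_\pi\le C(d_1+1)\log(e/\pi)$. Whether a class can be certified at all therefore does not depend on the floor. The cost always grows at a rate between $1/\pi$ and $\log(1/\pi)/\pi$, and Section 5 exhibits both extremes.

**Scope and limitations.** The bounds are worst-case over distributions, so low-variance instances can be easier. The constants, including $\varepsilon_0$, are far from optimised, and we report no experiments. The lower bound covers $\alpha,\pi\le1/2$. The optimal certifier returns a randomised policy, and we do not show that deterministic policies attain the same rate.

With one predictor, the hard instances are ordinary binary classification problems. With several actions, they use the freedom to choose the bounded loss vector. A prescribed loss that ties the actions together may be easier, although Theorem 1(a) still applies to it.

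## 7 Conclusion

For every non-degenerate policy class, and in the parameter range of Theorem 1, jointly certifying selected risk, acceptance and utility takes order $(d_{\pi_{\min}}+\log(1/\delta))/(\alpha\pi_{\min}\varepsilon^2)$ observations. The class enters only through its selective dimension at the acceptance floor. Attaining this rate can require a policy outside the class, and adding abstentions to a single member always suffices.
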